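\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Rates for Balanced Off-Policy Evaluation\\
Without Overlap and With Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced off-policy evaluation takes its importance weights from a classifier that separates logged from proposed actions. We determine, up to constants, how accurately a policy can be evaluated from $n$ observations when the logging policy is unknown and the classifier has cumulative log-loss regret $R$. In general action spaces, with no overlap assumption, the minimax error is
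$\Phi(R/n)+(n^{-1}\int_{R/n}^1\Phi'^2)^{1/2}$.
Here $\Phi$ is any concave bound, separated from the diagonal, on the ROC curve between the two policies. For a deterministic policy with actions in $\mathbb R^d$ and rewards that are $\beta$-smooth in the action alone, the minimax error is $n^{-\gamma}+(R/n)^{\gamma/(1-\gamma)}$, where $\gamma=\beta/(2\beta+d)$. If the logging policy lies in a model with $e^R$ members, an estimator with two bandwidths improves this to $n^{-\gamma}+(R/n)^{\gamma(1+2\gamma)}$, which is again optimal. Weights that ignore the rewards attain only $(R/n)^\gamma$.
\end{abstract}

A decision rule for dosing or pricing often has to be assessed before it is used, from records produced by a different rule. When the probabilities behind those records are unavailable, the importance weights must be learned. Sondhi, Arbour and Dimmery (2020) proposed to learn them by classification, in a method called balanced off-policy evaluation (B-OPE). Their main theorem states that B-OPE is consistent if the density ratio is bounded and the regret of the classifier vanishes. It rests on bias and variance bounds expressed through that regret.

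That theorem does not identify the accuracy that a given regret permits. Its bias bound is linear in the regret, but this bound fails in general (Section~\ref{sec:balance}). Later work obtains second-order bias by other means, for targets that can be estimated at the root-$n$ rate (Wang and Shah, 2020; Gu et al., 2026). General action spaces often fall outside that setting. The density ratio may have heavy tails, and for a deterministic policy with continuous actions it does not exist.

We find the optimal rates in both cases. Our estimators keep the classification problem of B-OPE, or a likelihood counterpart of it, and let the rewards perturb the training. The contributions are:
\begin{enumerate}
\item We replace consistency by a finite-sample bound that holds for every online classifier and every pair of policies. The bound is read from the ROC curve between the policies. We prove that it is minimax optimal, and attain it without tuning at the cost of an iterated logarithm.
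\item For deterministic policies with continuous actions, we find the best rate that a regret guarantee can imply.
\item We show that a model of the logging policy allows a strictly better exponent, which we determine. We also determine the slower rate available to weights that ignore the rewards.
\end{enumerate}

Section~\ref{sec:background} sets out the problem and Section~\ref{sec:methods} the estimators. Section~\ref{sec:theory} contains the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:examples} works through examples.

\section{Background and Problem Description}\label{sec:background}

We observe $n$ independent and identically distributed triples $(s_t,a_t,r_t)$ of state, action and reward. The action follows an unknown logging policy $\pi_0(\cdot\mid s_t)$. We can also draw an action $a_t'$ from the proposed policy $\pi_1(\cdot\mid s_t)$. Let $P$ and $Q$ be the laws of $x_t=(s_t,a_t)$ and $x_t'=(s_t,a_t')$, and write $Pf=\int f\,dP$.

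\begin{assumption}\label{a:reward}
Rewards lie in $[0,1]$, and $\E[r_t\mid x_t]=\mu(x_t)$, where $\mu$ maps all state-action pairs to $[0,1]$. The value of the proposed policy is $V=Q\mu$.
\end{assumption}

This assumption is in force throughout. In place of an overlap condition we use the following description.

\begin{definition}
An envelope is a continuous, concave, nondecreasing function $\Phi:[0,1]\to[0,1]$ with $\Phi(1)=1$. The pair $(P,Q)$ has envelope $\Phi$ if $Q(B)\le\Phi(P(B))$ for every measurable $B$.
\end{definition}

Every pair has an envelope, namely the ROC curve of the optimal test of $P$ against $Q$. A density ratio bounded by $\alpha$ corresponds to $\Phi(u)=\min(\alpha u,1)$. If $\Phi(0)>0$, the proposed policy may take actions that are never logged. We write
\[
\Delta(\zeta)=\max_{0\le u\le1}\{\Phi(u)-\zeta u\},\qquad
S(\alpha)=2\int_0^\alpha\Delta(\zeta)\,d\zeta .
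\]
Then $Q(B)\le \zeta P(B)+\Delta(\zeta)$. Since $\Delta(\zeta)\ge(1-\zeta)_+$, we have $S(\alpha)\ge1$ for $\alpha\ge1$.

\subsection{Off-Policy Estimation}

Give logged pairs the label $0$ and proposed pairs the label $1$. With $M=P+Q$, the true probability of label $1$ is $p=dQ/dM$. Its odds $\rho=p/(1-p)$ are the importance weights, and B-OPE substitutes the odds $\hat\rho$ of a fitted classifier.

We use \emph{online} classifiers, which return a function $\hat p$ with values in $[0,1]$ after any list of labeled examples. The \emph{regret} on a stream is the total log loss of the predictions, each made before its example is added, minus the total log loss of $p$.

\begin{definition}
A thinning is a stream that receives $(x_t,0)$, $(x_t',1)$ or nothing in round $t$. The choice may depend on the data up to round $t$ and on independent randomness. A classifier has regret $R$ if the positive part of its regret has expectation at most $R$ on every thinning.
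\end{definition}

Any worst-case regret bound for a model containing $p$ suffices. The Bayes mixture over $N$ candidates has $R=\log N$ (Cesa-Bianchi and Lugosi, 2006). For logistic regression with $k$ coefficients and bounded norms, $R=O(k\log n)$ is attainable in polynomial time (Foster et al., 2018).

\subsection{Balance}\label{sec:balance}

Call an estimator \emph{reward-blind} if it equals $\omega_0+\sum_t\omega_tr_t$, where the $\omega_t$ depend only on states, actions and independent randomness. The weighting form of B-OPE is reward-blind, with or without self-normalization and a kernel term.

The bias bound of Sondhi et al.\ replaces $\hat\rho-\rho$ by a Bregman divergence between the two ratios. This step is not valid. With a single action, $r=1$, $\rho=1$ and $\hat\rho=1+e$, the left side of their Proposition~2 is $|e|$ and the right side is $O(e^2)$. We do not use that bound.

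Our starting point is the doubly robust identity (Dud\'ik et al., 2011). For any bounded $w$ and $g$,
\[
\E\bigl[w(x_t)(r_t-g(x_t))+g(x_t')\bigr]-V=P[w(\mu-g)]-Q(\mu-g).
\]
The bias is the imbalance of the single function $\mu-g$. We choose $g$ so that imbalance of either sign forces the learner to incur regret.

\section{Reward-Tilted Importance Sampling}\label{sec:methods}

\subsection{General Action Spaces}

Fix $\alpha\ge1$ and put $\lambda=1/(8\alpha)$. Run two copies of the classifier, indexed by $\pm$. Round $t$ has three steps.
\begin{enumerate}
\item Let $\hat p_t^\pm$ be the current classifiers and $q_t^\pm$ their odds. Let $G_t$ be the set where both $1-\hat p_t^+$ and $1-\hat p_t^-$ are at least $\lambda$. On $G_t$ put $w_t=(q_t^++q_t^-)/2$ and $g_t=\one\{q_t^+>q_t^-\}$. Elsewhere put $w_t=g_t=0$.
\item Record $Y_t=w_t(x_t)(r_t-g_t(x_t))+g_t(x_t')$.
\item Put $\theta_t^\pm=0$ if $x_t\notin G_t$, and otherwise
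\[
\theta_t^\pm=\pm\frac{\lambda\,(r_t-g_t(x_t))}{2(1-\hat p_t^\pm(x_t))}\in[-\tfrac12,\tfrac12].
\]
Copy $\pm$ receives $(x_t',1)$ with probability $1/3$, receives $(x_t,0)$ with probability $(1-\theta_t^\pm)/3$, and otherwise receives nothing.
\end{enumerate}
The output is $\hat V_\alpha=n^{-1}\sum_tY_t$, together with the interval
\[
I_\alpha=\Bigl[\hat V_\alpha,\ \hat V_\alpha+n^{-1}\textstyle\sum_t\one\{x_t'\notin G_t\}\Bigr].
\]
Like B-OPE, this procedure uses neither policy density.

To avoid choosing $\alpha$, run the procedure for $\alpha=2^k$, $0\le k\le k_n=\lceil\log_2n\rceil$. Start from $0$ and project successively onto $I_{2^{k_n}},\dots,I_2,I_1$, and finally onto $[0,1]$. Call the result $\hat V$.

\subsection{Deterministic Policies with Continuous Actions}\label{sec:two}

Let the actions lie in $\mathbb R^d$ and let the proposed policy be deterministic. After subtracting the proposed action from $a$, we may assume that it is $0$, so that $V=\E\mu(s,0)$. Let $\cC=[-1,1]^d$, and fix $\beta>0$ and $0<c_0\le2^{-d-1}$. Put $\underline\beta=\lceil\beta\rceil-1$.

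\begin{assumption}\label{a:cts}
For every state $s$: (i) on $\cC$, the policy $\pi_0(\cdot\mid s)$ has a Lebesgue density with values in $[c_0,1/c_0]$; (ii) on $\cC$, the derivatives of $\mu(s,\cdot)$ of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older with constant $1$.
\end{assumption}

No smoothness is required of $\pi_0$, or of $\mu$ in the state. Take a bounded kernel $K$ supported in $[-\frac12,\frac12]^d$, with integral $1$ and vanishing moments of degrees $1,\dots,\underline\beta$. Put $K_h(a)=h^{-d}K(a/h)$.

Suppose we have candidates $\pi^1,\dots,\pi^N$ satisfying A\ref{a:cts}(i), where $N\le e^R$ and $1\le R\le n$. Define
\begin{equation}\label{eq:bw}
\eps=\frac Rn,\quad \gamma=\frac{\beta}{2\beta+d},\quad
H^{2\beta+d}=\eps,\quad h^{2\beta+d}=\max\{n^{-1},\eps^{1+2\gamma}\}.
\end{equation}
Then $h\le H\le1$. The narrow bandwidth $h$ is used to estimate the value. The wide bandwidth $H$ captures more rewards and is used to perturb the training.

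Each candidate has two weights, initially $W_1^{j,\pm}=1$. Let $\nu_t^{j,\pm}$ be the $2N$ weights normalized to sum to one. Let $\bar g=\|K\|_1/c_0^2$, and let $c_1>0$ be a small constant depending on $K,d,c_0$. Round $t$ proceeds as follows.
\begin{enumerate}
\item On $\cC$ put $\hat\pi_t=\sum_j(\nu_t^{j,+}+\nu_t^{j,-})\pi^j$ and $\delta_t^j=\pi^j/\hat\pi_t-1$. Put $\delta_t^j=0$ off $\cC$, and set
\[
g_t(s,b)=\bar g\operatorname{sign}\Bigl(K_h(b)\sum_j(\nu_t^{j,+}-\nu_t^{j,-})\delta_t^j(s,b)\Bigr).
\]
\item With all functions evaluated at the state $s_t$, compute
\[
Y_t=\frac{K_h(a_t)(r_t-g_t(a_t))}{\hat\pi_t(a_t)}+\int K_hg_t,\qquad
\psi_t(b)=\frac{K_H(a_t-b)\,r_t}{\hat\pi_t(a_t)}.
\]
Both fractions are read as $0$ if $a_t\notin\cC$. Integrals are over actions in $\cC$.
\item Update $W_{t+1}^{j,\pm}=W_t^{j,\pm}(1+\xi_t^{j,\pm})$, where
\[
\xi_t^{j,\pm}=c_1\Bigl[\delta_t^j(a_t)-\int\delta_t^j\hat\pi_t
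\ \pm\ (hH)^{d/2}\int K_h\,\delta_t^j\,(\psi_t-g_t)\Bigr].
\]
\end{enumerate}
The \emph{two-bandwidth estimator} is $n^{-1}\sum_tY_t$.

\section{Theoretical Properties}\label{sec:theory}

We first bound the bias and the random error at a fixed $\alpha$. We then combine these bounds to obtain the minimax rate for general action spaces, and finally treat deterministic policies. The constants $c,C>0$ are universal in Propositions~\ref{p:fixed} and~\ref{p:roc}, and may change from line to line.

Let $R^\pm$ be the realized regrets of the two copies, and put $R_\alpha=\max(R^+,R^-,0)$.

\begin{proposition}\label{p:fixed}
Let $(P,Q)$ have envelope $\Phi$. For any classifier and any $\alpha,L\ge1$, with probability at least $1-5e^{-L}$,
\begin{align*}
\dist(V,I_\alpha)&\le C\Bigl(\sqrt{S(\alpha)L/n}+\alpha(R_\alpha+L)/n\Bigr),\\
|I_\alpha|&\le C\bigl(\Delta(\alpha)+\alpha(R_\alpha+L)/n\bigr).
\end{align*}
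If the classifier has regret $R$, then $|\E\hat V_\alpha-V|\le2\Delta(\alpha)+144\,\alpha R/n$.
\end{proposition}

The proof is in the appendix. Choosing $\alpha$ leads to the quantity
\[
\mathcal E_n(\Phi,R)=\Phi(R/n)+\Bigl(\frac1n\int_{R/n}^1\Phi'(u)^2\,du\Bigr)^{1/2}.
\]
Its first term is the true positive rate at false positive rate $R/n$.

\begin{proposition}\label{p:roc}
Let $\Phi$ be an envelope and $1\le R\le n$.
\begin{enumerate}
\item[(i)] If $(P,Q)$ has envelope $\Phi$ and the classifier has regret $R$, then the choice $\alpha=(n/R)\Phi(R/n)$ gives $\E|\hat V_\alpha-V|\le C\,\mathcal E_n(\Phi,R)$.
\item[(ii)] Let $(P,Q)$ have envelope $\Phi$, let the classifier be arbitrary, and let $L\ge1$. Put $R_*=\max_kR_{2^k}$ and $u=\min\{1,(R_*+L)/n\}$. With probability at least $1-5(k_n+1)e^{-L}$,
\[
|\hat V-V|\le C\Bigl[\Phi(u)+\Bigl(\frac Ln\int_u^1\Phi'^2\Bigr)^{1/2}\Bigr].
\]
\item[(iii)] If $\Phi(1/2)\ge3/4$, there are a state law, a proposed policy and a set of at most $e^R$ logging policies, all with envelope $\Phi$, with the following property. Every estimator has expected absolute error at least $c\,\mathcal E_n(\Phi,R)$ for some policy in the set and some reward law.
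\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i) and (ii)]
Let $0<u\le1$ and $\Phi(u)/u\le\alpha\le2\Phi(u)/u$. Concavity gives $\Phi(u)\ge u$, and $\Phi(u')\le\alpha u'$ for $u'\ge u$. Hence $\alpha\ge1$ and $\Delta(\alpha)\le\Phi(u)$. Also $\Delta(\zeta)\le\Phi(u)+\int_u^1(\Phi'-\zeta)_+$, and integrating in $\zeta$ gives
\begin{equation}\label{eq:S}
S(\alpha)\le2\alpha\Phi(u)+\int_u^1\Phi'^2\le\frac{4\Phi(u)^2}{u}+\int_u^1\Phi'^2 .
\end{equation}

For (i), use $|\hat V_\alpha-V|\le\dist(V,I_\alpha)+|I_\alpha|$ and integrate the tail bound of Proposition~\ref{p:fixed}. Since $\E R_\alpha\le2R$, the expected error is at most $C(\Delta(\alpha)+\sqrt{S(\alpha)/n}+\alpha R/n)$. Now take $u=R/n$.

For (ii), the case $u=1$ is trivial, so let $u<1$. Work on the event that Proposition~\ref{p:fixed} holds for all $k\le k_n$. Since $1\le\Phi(u)/u\le n$, some $\alpha=2^k$ lies in the range above. After the projection onto $I_\alpha$, the error is at most $\dist(V,I_\alpha)+|I_\alpha|$. Projecting a point $y$ onto an interval $I$ leaves an error of at most $\max\{|y-V|,\dist(V,I)\}$. The remaining intervals have smaller $\alpha$, and our bound on $\dist(V,I_\alpha)$ increases with $\alpha$. So the final error is at most $C(\Delta(\alpha)+\sqrt{S(\alpha)L/n}+\alpha u)$. Conclude by \eqref{eq:S} and $L/n\le u$.
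\end{proof}

Part (iii) is proved in the appendix. The Bayes mixture has regret $R$ on the set in (iii), so (i) is optimal. Some separation from the diagonal is needed, because $\Phi(u)=u$ forces $P=Q$.

Part (ii) gives consistency without a bounded ratio. Since $\Phi'\le\Phi(u)/u$ on $[u,1]$, its bound is at most $2C\sqrt{\Phi(u)}$. If $Q\ll P$, the ROC curve has $\Phi(0)=0$, so $\hat V$ is consistent whenever $R_*/n\to0$ in probability. This covers a classifier that is trained separately, has excess log loss $e\to0$, and is never updated. Indeed, its loss difference $D$ on a random labeled example has $\E D=e$, and $\E D_-\le\sqrt{e/2}$ by $\log z\le z-1$ and Pinsker's inequality. Hence $\E R_*\le2n(e+\sqrt{e/2})$.

We turn to the setting of Section~\ref{sec:two}. Let $\Pi$ be a set of logging policies satisfying A\ref{a:cts}(i), on any state space. Let $\mathcal R_n(\Pi)$ be the minimax expected absolute error over all state laws, all $\pi_0\in\Pi$ and all reward laws satisfying A\ref{a:cts}(ii). Let $\mathcal R_n^{\rm blind}(\Pi)$ be the same quantity for reward-blind estimators. Say that $\Pi$ \emph{has regret $R$} if, for every proposed policy with a Lebesgue density, one classifier has regret $R$ under all $\pi_0\in\Pi$ and all state laws.

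\begin{proposition}\label{p:cts}
Let $1\le R\le n$, $\eps=R/n$ and $\gamma=\beta/(2\beta+d)$. Up to constants depending only on $\beta,d,c_0$,
\begin{align*}
\text{(a)}&&\sup_{|\Pi|\le e^R}\mathcal R_n(\Pi)&\asymp n^{-\gamma}+\eps^{\gamma(1+2\gamma)},\\
\text{(b)}&&\sup_{\Pi\text{ has regret }R}\mathcal R_n(\Pi)&\asymp n^{-\gamma}+\eps^{\gamma/(1-\gamma)},\\
\text{(c)}&&\sup_{|\Pi|\le e^R}\mathcal R_n^{\rm blind}(\Pi)&\asymp\eps^{\gamma}.
\end{align*}
In (c) we assume that $R\ge4\log n$ and that $n$ exceeds a universal constant. The two-bandwidth estimator attains (a). It does so even if $\pi_0$, still satisfying A\ref{a:cts}(i), is only within $n^{-1/2}$ of a candidate, uniformly over states and over $\cC$.
\end{proposition}

The proof is in the appendix. Since $0<\gamma<1/2$,
\[
\gamma<\frac{\gamma}{1-\gamma}<\gamma(1+2\gamma).
\]
In Proposition~\ref{p:roc}, a regret of $R$ and a model of size $e^R$ lead to the same minimax error. For deterministic continuous actions they do not. By (b), no reduction that uses only the regret of the classifier can attain (a). By (c), no choice of classifier, loss or bandwidth gives the weighting form of B-OPE an exponent better than $\gamma$.

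\section{Related Work}\label{sec:related}

Three lines of work bear on these results: semiparametric debiasing, evaluation with poor overlap or continuous actions, and the learning of weights and forecasts.

The closest work concerns debiasing. For fixed nuisance fits of known accuracy, the doubly robust product of errors cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). More is possible with access to a model. Wang and Shah (2020) obtain root-$n$ estimates from a sparse logistic propensity model with arbitrary outcome regressions. As we do, they choose the regression term of a doubly robust estimator to cancel bias. Gu et al.\ (2026) remove the first-order stochastic error for general function classes and linear functionals. Gu (2026) and Hu and Simchi-Levi (2026) give sharp rates in the partial linear model. A bias that is quadratic in the estimation error of one model is therefore a known phenomenon. To our knowledge, the dependence on the ROC curve in Proposition~\ref{p:roc} and the rates in Proposition~\ref{p:cts} are new. Our lower bounds use mixtures over hidden signs, as in Robins et al.\ (2009) and Hu and Simchi-Levi (2026). Cai and Low (2004) showed that linear estimators can be suboptimal over nonconvex sets, which parallels part (c).

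For poor overlap, Ma et al.\ (2021) study minimax evaluation in multi-armed bandits and characterize the risk when the logging policy is known. Mou et al.\ (2023) dispense with overlap by modeling the reward in a kernel space. For deterministic continuous actions, Kallus and Zhou (2018) introduced kernel importance sampling, with the classical rate $n^{-\gamma}$ for a known logging policy. Doubly robust and higher-order estimators (Kennedy et al., 2017; Bonvini and Kennedy, 2022) and kernel ridge estimators (Kim and Wang, 2026) draw on a reward function that can be learned across states. Our results allow it to depend on the state arbitrarily.

Menon and Ong (2016) and Hines and Miles (2025) relate classification losses to density ratio estimation. Lee and Ma (2024) use online learning for the reward model in off-policy estimation. Our choice of $g_t$ follows the principle of defensive forecasting (Vovk et al., 2005); see Farina and Perdomo (2026) for related black-box reductions. The update in Section~\ref{sec:two} is the Prod rule of Cesa-Bianchi et al.\ (2007). The passage from log loss to Hellinger distance is as in Zhang (2006), and the nested projections are a form of the method of Lepski (1990).

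\section{Examples}\label{sec:examples}

We report no experiments, and instead evaluate the rates in standard cases.

\subsection{General Action Spaces}

For a density ratio bounded by $\alpha\ge3/2$ and $R\le n/(2\alpha)$, the minimax error is of order $\sqrt{\alpha/n}+\alpha R/n$. If $Q\ll P$ and $P\rho^k\le2^k$, H\"older's inequality gives the envelope $\min(1,2u^{1-1/k})$. For fixed $1<k<2$, the minimax error for this envelope is of order $(R/n)^{1-1/k}$. For fixed $k>2$ it is of order $n^{-1/2}+(R/n)^{1-1/k}$. In that case root-$n$ evaluation is possible exactly when $R=O(n^{(k-2)/(2k-2)})$.

\subsection{Continuous Action Spaces}

Take $d=1$ and $\beta=2$, which correspond to the bandwidth $n^{-1/5}$ used by Sondhi et al. Reward-blind weights have error $(R/n)^{2/5}$. A classifier with regret $R$ gives $n^{-2/5}+(R/n)^{2/3}$. A model with $e^R$ members gives $n^{-2/5}+(R/n)^{18/25}$. Thus the rate for a known logging policy survives up to $R\asymp n^{2/5}$ in the second case and up to $R\asymp n^{4/9}$ in the third. Neither threshold can be raised.

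\section{Conclusion}

We have replaced the consistency theorem for B-OPE by matching upper and lower bounds. In general action spaces the error is determined by the regret and the ROC curve. For deterministic continuous actions, the exponent also depends on whether the weights may use the rewards and on whether a model of the logging policy is available.

The results have limits. We treat only the log loss. The fast rates need regret on thinned streams, which is a stronger requirement than small excess risk on the original problem. The lower bounds concern the hardest model of a given size or regret, and particular models can be easier. The two-bandwidth estimator enumerates its model, so an efficient version for large parametric models remains to be found.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item S.~Balakrishnan, E.~Kennedy and L.~Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
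\item M.~Bonvini and E.~Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
\item S.~Boucheron, G.~Lugosi and P.~Massart (2013). \emph{Concentration Inequalities}. Oxford.
\item T.~Cai and M.~Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann.\ Statist.} 32.
\item N.~Cesa-Bianchi and G.~Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge.
\item N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.
\item M.~Dud\'ik, J.~Langford and L.~Li (2011). Doubly robust policy evaluation and learning. \emph{ICML}.
\item G.~Farina and J.~C.~Perdomo (2026). An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.
\item D.~Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan (2018). Logistic regression: the importance of being improper. \emph{COLT}.
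\item Y.~Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Y.~Gu, Q.~Yin, T.~Cai and J.~Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item O.~Hines and C.~Miles (2025). Learning density ratios in causal inference using Bregman--Riesz regression. arXiv:2510.16127.
\item H.~Hu and D.~Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item J.~Jin and V.~Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item N.~Kallus and A.~Zhou (2018). Policy evaluation and optimization with continuous treatments. \emph{AISTATS}.
\item E.~Kennedy, Z.~Ma, M.~McHugh and D.~Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{JRSS B} 79.
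\item S.-J.~Kim and K.~Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
\item J.~Lee and C.~Ma (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.
\item O.~Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab.\ Appl.} 35.
\item C.~Ma, B.~Zhu, J.~Jiao and M.~Wainwright (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
\item A.~Menon and C.~S.~Ong (2016). Linking losses for density ratio and class-probability estimation. \emph{ICML}.
\item W.~Mou, P.~Ding, M.~Wainwright and P.~Bartlett (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\item J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart (2009). Semiparametric minimax rates. \emph{Electron.\ J.\ Stat.} 3.
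\item A.~Sondhi, D.~Arbour and D.~Dimmery (2020). Balanced off-policy evaluation in general action spaces. \emph{AISTATS}; arXiv:1906.03694.
\item V.~Vovk, A.~Takemura and G.~Shafer (2005). Defensive forecasting. \emph{AISTATS}.
\item Y.~Wang and R.~Shah (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
\item T.~Zhang (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.} 34.
\end{list}

\appendix
\section{Appendix}

\subsection{Standard tools}

\textbf{(F1)} If $Z_t$ is adapted and $\E[e^{Z_t}\mid\text{past}]\le1$, then $\E\exp(\sum_tZ_t)\le1$. In particular, $\sum_tZ_t\le L$ with probability at least $1-e^{-L}$.

\smallskip\noindent\textbf{(F2)} Suppose two laws of the data, possibly mixtures, have $\chi^2$ divergence at most $1$, and their values of $V$ differ by $D>0$. Then every estimator has expected absolute error at least $D/4$ under one of them. Indeed, the total variation distance is at most $1/2$, so the two errors sum to at least $D/2$.

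\smallskip\noindent\textbf{(F3)} Let $Z_1,\dots,Z_J$ be independent and identically distributed, and let $f_1,\dots,f_m$ satisfy $|f_i|\le F$. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013) give
\[
\E\max_i\Bigl|\frac1J\sum_jf_i(Z_j)-\E f_i\Bigr|\le2\sqrt{2\log(2m)\,\E F^2/J}.
\]

Let $\sigma_1,\sigma_2,\dots$ be the Rademacher functions on $[0,1]$. For a uniform state they are independent uniform signs.

\begin{lemma}\label{l:mix}
Let one observation be $(s,o)$. Under a null law, let $s$ be uniform on $[0,1]$ and independent of $o$. Let alternatives $j=1,\dots,J$ have likelihood ratios $1+\sigma_j(s)f(o)$, and a common value at distance $D$ from the null value. Then the minimax error is at least $D/4$ in each of the following cases:
\begin{enumerate}
\item[(i)] $J\ge(1+\E_0f^2)^n$;
\item[(ii)] $R\ge1$, $J=\lfloor e^R\rfloor-1$ and $\E_0f^2\le R/(3n)$.
\end{enumerate}
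\end{lemma}

\begin{proof}
We have $\E_0(1+\sigma_jf)(1+\sigma_kf)=1+\one\{j=k\}\E_0f^2$. So the uniform mixture of the $n$-fold alternatives has $\chi^2$ divergence $((1+\E_0f^2)^n-1)/J$ from the null. This is at most $1$ in case (i). In case (ii), $J\ge e^R/3$, and $e^{R/3}-1\le(e^R-1)/3$ by convexity, so it is again at most $1$. Apply (F2).
\end{proof}

\subsection{Proofs of technical results}

\subsubsection{Proof of Proposition~\ref{p:fixed}}

Let $\E_t$ denote expectation given all rounds before $t$. We suppress $t$ where possible. Put $y=\sqrt{1-p}$, $v_\pm=\sqrt{1-\hat p^\pm}$ and $z=\mu-g$, so that $dP=y^2dM$ and $1+q^\pm=v_\pm^{-2}$. Define
\[
\Gamma^\pm=\int(y-v_\pm)^2dM,\qquad A^\pm=\int_Gz\,(dQ-q^\pm dP),
\]
and put $\Gamma=\Gamma^++\Gamma^-$ and $A=(A^++A^-)/2$. By the choice of $g$, we have $z(q^+-q^-)\le0$ on $G$. Hence $A^-\le A\le A^+$.

\emph{Imbalance.} Fix a copy. Let $D$ be its increment of regret in the current round, which is $0$ if it receives nothing. The conditional mean of $\theta^\pm$ given $x_t$ is $\bar\theta=\pm\lambda z/(2v^2)$ on $G$ and $0$ elsewhere. The variable $e^{-D/2}$ equals $v/y$ on a logged example and $\sqrt{\hat p/p}$ on a proposed one. Therefore
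\[
\E_te^{-D/2}-1=\frac13\int\Bigl[(1-\bar\theta)\,y(v-y)+\sqrt{p\hat p}-p\Bigr]dM .
\]
We use the two identities
\begin{align*}
y(v-y)+\sqrt{p\hat p}-p&=-\tfrac12(y-v)^2-\tfrac12(\sqrt p-\sqrt{\hat p})^2,\\
y(v-y)&=\tfrac12(v^2-y^2)-\tfrac12(y-v)^2 .
\end{align*}
They give
\[
\E_te^{-D/2}-1\le-\frac16\int\bigl[(1-\bar\theta)(y-v)^2+\bar\theta(v^2-y^2)\bigr]dM .
\]
Now $1-\bar\theta\ge1/2$, and $(1-y^2/v^2)\,dM=dQ-q\,dP$ on $G$. Since $\pm A^\pm\ge\pm A$, we obtain
\[
\E_te^{-D/2}\le1-\tfrac1{12}(\Gamma^\pm\pm\lambda A^\pm)\le\exp\bigl(-\tfrac1{12}(\Gamma^\pm\pm\lambda A)\bigr).
\]
Put $T^\pm=\sum_t(\Gamma_t^\pm\pm\lambda A_t)$. By (F1),
\begin{equation}\label{eq:exp}
\E\exp(T^\pm/12-R^\pm/2)\le1 .
\end{equation}
So with probability at least $1-2e^{-L}$, both $T^\pm$ are at most $6R_\alpha+12L$. On that event,
\begin{equation}\label{eq:key}
\Bigl|\sum_tA_t\Bigr|\le48\alpha(R_\alpha+2L),\qquad\sum_t\Gamma_t\le12(R_\alpha+2L).
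\end{equation}

\emph{Discarded mass.} On $G^c$, one of $v_\pm^2$ is below $\lambda$. There $y^2\le2(y-v_+)^2+2(y-v_-)^2+2\lambda$, so $P(G^c)\le2\Gamma+2\lambda M(G^c)$. Thus
\[
M(G^c)\le2\alpha P(G^c)+\Delta(\alpha)\le4\alpha\Gamma+\tfrac12M(G^c)+\Delta(\alpha),
\]
which gives
\begin{equation}\label{eq:mass}
Q(G^c)\le8\alpha\Gamma+2\Delta(\alpha).
\end{equation}
By (F1), $n|I_\alpha|\le(e-1)\sum_tQ(G_t^c)+L$ with probability at least $1-e^{-L}$. With \eqref{eq:key} and \eqref{eq:mass}, this proves the bound on $|I_\alpha|$.

\emph{Bias.} Let $Y_t^\circ=Y_t+\mu(x_t')\one\{x_t'\notin G_t\}$. The average of the $Y_t^\circ$ lies in $I_\alpha$, and $\E_tY_t^\circ=V-A_t$. If the classifier has regret $R$, then \eqref{eq:exp} and Jensen's inequality give $\E T^\pm\le6R$. Hence $|\E\sum_tA_t|\le48\alpha R$ and $\E\sum_t\Gamma_t\le12R$. With \eqref{eq:mass}, the bias is at most $2\Delta(\alpha)+(48+96)\alpha R/n$.

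\emph{Variance.} We have $|Y_t^\circ|\le1+w(x_t)\le8\alpha$. By convexity,
\[
\E_t(Y_t^\circ)^2\le1+\frac12\sum_\pm\int_Gy^2v_\pm^{-4}\,dM .
\]
At points of $G$ with $y\le2v$, we have $y^2v^{-4}\le4v^{-2}\le32\min(y^{-2},\alpha)$. At the other points of $G$, we have $y^2v^{-4}\le256\alpha^2(y-v)^2$.

For $\zeta\ge4$, the set $B_\zeta=\{y^2<1/\zeta\}$ satisfies $P(B_\zeta)\le M(B_\zeta)/\zeta$, and so
\[
M(B_\zeta)\le(1+\zeta/4)P(B_\zeta)+\Delta(\zeta/4)\le\tfrac12M(B_\zeta)+\Delta(\zeta/4).
\]
Consequently $\int\min(y^{-2},\alpha)\,dM=\int_0^\alpha M(B_\zeta)\,d\zeta\le8+4S(\alpha)$. It follows that
\begin{equation}\label{eq:var}
\E_t(Y_t^\circ)^2\le C(S(\alpha)+\alpha^2\Gamma_t).
\end{equation}
Take $\eta=\min\{1/(16\alpha),\sqrt{L/(nS(\alpha))}\}$. Use (F1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. With probability at least $1-2e^{-L}$,
\[
\Bigl|\sum_t(Y_t^\circ-V+A_t)\Bigr|\le\eta\sum_t\E_t(Y_t^\circ)^2+\frac L\eta .
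\]
By \eqref{eq:var}, the right side is at most $C(\sqrt{nS(\alpha)L}+\alpha\sum_t\Gamma_t+\alpha L)$. With \eqref{eq:key}, this proves the bound on $\dist(V,I_\alpha)$. The exceptional events have total probability at most $5e^{-L}$. \qed

\subsubsection{Proof of Proposition~\ref{p:roc}(iii)}

Put $u=R/n$ and $I=\int_u^1\Phi'^2$. It suffices to match the larger of $\Phi(u)$ and $\sqrt{I/n}$. Rewards are Bernoulli in both constructions.

\emph{The term $\Phi(u)$.} Let the state be uniform on $[0,1]$ and let the actions be $0$ and $1$. Action $0$ has reward $0$. Put $b=u/2$, $\bar e=5b/4$ and $m=\Phi(b)$. Concavity gives $m\ge\Phi(u)/2$ and $m\ge2b\,\Phi(1/2)\ge3b/2$.

The proposed policy takes action $1$ with probability $m$. The null logging policy takes it with probability $\bar e$, and its mean reward is $1/2$. Alternative $j$ takes it with probability $\bar e(1+\sigma_j(s)/5)$, and its mean reward is $1/(2+2\sigma_j(s)/5)$.

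All logging probabilities $e$ lie in $[b,3b/2]$. Hence $m\le\Phi(e)$ and $1-m\le1-e\le\Phi(1-e)$. The envelope inequality therefore holds in each state, and it holds overall by Jensen's inequality.

The likelihood ratios have the form in Lemma~\ref{l:mix}. Here $f=-\bar e/(5(1-\bar e))$ if $a=0$, $f=2/5$ if $(a,r)=(1,0)$, and $f=0$ if $(a,r)=(1,1)$. Since $\bar e\le5/8$,
\[
\E_0f^2=\frac{\bar e^2}{25(1-\bar e)}+\frac{2\bar e}{25}\le\frac{\bar e}6\le\frac R{3n}.
\]
The values are $m/2$ under the null and $25m/48$ under each alternative. Lemma~\ref{l:mix}(ii) gives an error of at least $m/192$, using $\lfloor e^R\rfloor$ logging policies.

\emph{The term $\sqrt{I/n}$, when it exceeds $\Phi(u)$.} Take one state and actions in $[0,1]$. Let $P$ be uniform and let $Q$ have distribution function $\Phi$. Since $\Phi'$ is nonincreasing, this pair has envelope $\Phi$. Compare
\[
\mu=\tfrac12\qquad\text{with}\qquad\mu(a)=\tfrac12+\frac{\Phi'(a)\one\{a>u\}}{4\sqrt{nI}}.
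\]
On $(u,1]$ we have $\Phi'\le\Phi(u)/u\le n\Phi(u)\le\sqrt{nI}$, so the second function is at most $3/4$. The $\chi^2$ divergence is $1/(4n)$ for one observation, and at most $e^{1/4}-1$ for $n$ observations. The values differ by $\sqrt{I/n}/4$, and (F2) applies. \qed

\subsubsection{Proof of Proposition~\ref{p:cts}: upper bounds}

Constants now depend on $\beta,d,c_0$. Taylor's theorem gives, for $0<\ell\le1$ and $b\in[-\frac12,\frac12]^d$,
\begin{equation}\label{eq:taylor}
\Bigl|\int K_\ell(a-b)\mu(s,a)\,da-\mu(s,b)\Bigr|\le C\ell^\beta .
\end{equation}

\emph{Part (a).} Let $\E_t$ now condition on the past and on $s_t$. All functions are evaluated at $s_t$, and $\|\cdot\|$ is the norm of $L^2(\cC)$. Below, $b$ ranges over the support of $K_h$.

We have $|\delta_t^j|\le c_0^{-2}$, $|\psi_t(b)-g_t(b)|\le CH^{-d}$ and $\E_t(\psi_t(b)-g_t(b))^2\le CH^{-d}$. Moreover,
\begin{equation}\label{eq:cs}
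\int|K_h\delta_t^j|\le C\min\{1,h^{-d/2}\|\delta_t^j\|\}.
\end{equation}
Using $h\le H$ for the first bound and Minkowski's inequality for the second, we get
\begin{equation}\label{eq:xi}
|\xi_t^{j,\pm}|\le Cc_1,\qquad\E_t(\xi_t^{j,\pm})^2\le Cc_1^2\|\delta_t^j\|^2,
\end{equation}
with $C$ independent of $c_1$. Take $c_1$ small enough that $|\xi_t^{j,\pm}|\le1/2$. The weights then stay positive.

We first show that the total weight is a supermartingale. Let
\[
\bar\psi_t(b)=\E_t\psi_t(b)=\int K_H(a-b)\,\mu(a)\frac{\pi_0(a)}{\hat\pi_t(a)}\,da,
\]
so that $|\bar\psi_t|\le\bar g$. Put $D_t=\sum_j(\nu_t^{j,+}-\nu_t^{j,-})\delta_t^j$. Since $\sum_{j,\pm}\nu_t^{j,\pm}\delta_t^j=0$ and $K_hD_tg_t=\bar g|K_hD_t|$,
\[
\sum_{j,\pm}\nu_t^{j,\pm}\,\E_t\xi_t^{j,\pm}=c_1(hH)^{d/2}\int K_hD_t(\bar\psi_t-g_t)\le0 .
\]
Hence $\E W_{n+1}^{j,\pm}\le2N$ for every $j$ and both signs.

Now fix a candidate $j$ with $|\pi^j-\pi_0|\le n^{-1/2}$ on $\cC$, and drop the index $j$. Put $m_t^\pm=\E_t[\xi_t^\pm-2(\xi_t^\pm)^2]$. For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. So (F1) gives $\E[\exp(\sum_tm_t^\pm)/W_{n+1}^\pm]\le1$. By Cauchy--Schwarz, $\E\exp(\frac12\sum_tm_t^\pm)\le\sqrt{2N}$. Summing over the signs and applying Jensen's inequality,
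\begin{equation}\label{eq:prod}
\E\max_\pm\sum_tm_t^\pm\le\log(8N).
\end{equation}

Put $A_t=\int K_h\delta_t(\bar\psi_t-g_t)$. The first two terms in the bracket defining $\xi_t^\pm$ have conditional mean
\[
\int\delta_t(\pi_0-\hat\pi_t)=\int\delta_t^2\hat\pi_t+\int\delta_t(\pi_0-\pi^j)\ge\frac{c_0}2\|\delta_t\|^2-\frac Cn .
\]
By \eqref{eq:xi}, for $c_1$ small enough,
\[
m_t^\pm\ge c_1\Bigl[\frac{c_0}4\|\delta_t\|^2\pm(hH)^{d/2}A_t-\frac Cn\Bigr].
\]
Substituting in \eqref{eq:prod} gives
\begin{equation}\label{eq:two}
\E\sum_t\|\delta_t\|^2+(hH)^{d/2}\,\E\Bigl|\sum_tA_t\Bigr|\le CR .
\end{equation}

It remains to relate $A_t$ to the bias. By \eqref{eq:bw}, $n^{-1/2}\le h^\beta\le H^\beta$. Since $\pi_0/\hat\pi_t=1+\delta_t+O(n^{-1/2})$, inequality \eqref{eq:taylor} gives
\begin{align*}
\E_tY_t&=\mu(s_t,0)+A_t+\int K_h\delta_t(\mu-\bar\psi_t)+O(h^\beta),\\
|\mu(b)-\bar\psi_t(b)|&\le C(H^\beta+H^{-d/2}\|\delta_t\|).
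\end{align*}
Also $\E Y_t^2\le Ch^{-d}$. Thus the average of the martingale differences $Y_t-\E_tY_t$ has mean absolute value at most $C(nh^d)^{-1/2}$. The same bound holds for the average of $\mu(s_t,0)-V$. By \eqref{eq:cs}, \eqref{eq:two} and Cauchy--Schwarz, the expected absolute error is at most
\[
C\Bigl[h^\beta+h^{-d/2}\bigl(n^{-1/2}+\eps H^{-d/2}+\sqrt\eps\,H^\beta\bigr)\Bigr].
\]
By \eqref{eq:bw}, $\eps H^{-d/2}=\sqrt\eps H^\beta=\eps^{1/2+\gamma}$, and each term in the parentheses is at most $h^{\beta+d/2}$. So the error is at most $Ch^\beta=C\max\{n^{-\gamma},\eps^{\gamma(1+2\gamma)}\}$.

\emph{Part (b).} Write $K$ as a linear combination of at most two bounded probability densities, namely its normalized positive and negative parts. Rescaled by a bandwidth $h\le1$, each defines a proposed policy with density ratio at most $Ch^{-d}$. Estimate their values by Proposition~\ref{p:roc}(i) and take the same linear combination. By \eqref{eq:taylor}, the error is at most $C(h^\beta+(nh^d)^{-1/2}+\eps h^{-d})$. Take $h=\max\{n^{-1/(2\beta+d)},\eps^{1/(\beta+d)}\}$.

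\emph{Part (c).} In the two-bandwidth estimator, delete the last term of $\xi_t^{j,\pm}$, and set $g_t=0$ and $h=H$. The result is reward-blind. The proof of \eqref{eq:two} still gives $\E\sum_t\|\delta_t\|^2\le CR$. The conditional bias is $\int K_H\delta_t\mu+O(H^\beta)$. By \eqref{eq:cs}, the error is at most $C(H^\beta+\sqrt{\eps/H^d})\le C\eps^\gamma$. \qed

\subsubsection{Proof of Proposition~\ref{p:cts}: lower bounds}

Let the state be uniform on $[0,1]$ and let logged actions lie in $\cC$. Fix a smooth $\varphi$ supported in $[-\frac12,\frac12]^d$, with $|\varphi|\le1$, $\varphi(0)=1$ and $\int\varphi=0$. Fix a smooth $\Psi$ supported in $\cC$, with values in $[0,1]$, that equals $1$ on $[-\frac12,\frac12]^d$. In this proof $0<h\le H\le1$ are free parameters. Put $\tau=c_2H^\beta$, where $c_2\le1/4$ is small enough that the reward functions below satisfy A\ref{a:cts}(ii). Such a $c_2$ exists because $\ell^\beta F(\cdot/\ell)$ has the same H\"older constant for every $\ell>0$.

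\emph{The term $n^{-\gamma}$ in (a) and (b).} Let $\Pi$ contain only the uniform policy. Compare Bernoulli rewards with means $1/2$ and $1/2+\tau\Psi(a/H)$, where $H^{2\beta+d}=1/n$. The $\chi^2$ divergence for one observation is at most $4\tau^2H^d\le1/(4n)$. The values differ by $c_2n^{-\gamma}$, and (F2) applies.

\emph{A family with two scales.} The null has uniform logging and Bernoulli rewards with mean $1/2$. Put $\kappa=(h/H)^\beta/4$, and abbreviate $\varphi=\varphi(a/h)$ and $\Psi=\Psi(a/H)$. Alternative $j$ has Bernoulli rewards and
\[
\pi^j=2^{-d}(1+\kappa\sigma_j(s)\varphi),\qquad
\mu^j=\tfrac12+\tau(\sigma_j(s)\Psi-\kappa\varphi).
\]
Since $\tau\kappa=c_2h^\beta/4$, assumption A\ref{a:cts} holds, and every alternative has value $1/2-c_2h^\beta/4$. Since $\varphi\Psi=\varphi$,
\[
(1+\kappa\sigma_j\varphi)(\sigma_j\Psi-\kappa\varphi)=\sigma_j(\Psi-\kappa^2\varphi^2).
\]
So the likelihood ratio is $1+\sigma_jf$, with $f=\kappa\varphi+2\tau(2r-1)(\Psi-\kappa^2\varphi^2)$. Under the null, $2r-1$ is an independent uniform sign. Also $0\le\Psi-\kappa^2\varphi^2\le\Psi$. Hence
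\begin{equation}\label{eq:f}
\E_0f^2\le\kappa^2h^d+4\tau^2H^d\le\tfrac1{16}h^{2\beta+d}H^{-2\beta}+\tfrac14H^{2\beta+d}.
\end{equation}

\emph{Part (a).} Take $H^{2\beta+d}=\eps$ and $h^{2\beta+d}=\eps^{1+2\gamma}$. Then \eqref{eq:f} is at most $5\eps/16\le R/(3n)$. Lemma~\ref{l:mix}(ii) gives an error of at least $c_2\eps^{\gamma(1+2\gamma)}/16$, using $\lfloor e^R\rfloor$ logging policies.

\emph{Part (b).} Take $H=1$, $h=\eps^{1/(\beta+d)}$, and $J$ as in Lemma~\ref{l:mix}(i). The error is at least $c_2h^\beta/16=c_2\eps^{\gamma/(1-\gamma)}/16$. We must check that this set of logging policies has regret $R$.

All of them lie between $\pi_\pm=2^{-d}(1\pm\kappa|\varphi|)$. For a proposed density $\pi_1$, the class probability on $\cC$ therefore lies between $p_\pm=\pi_1/(\pi_1+\pi_\mp)$. Off $\cC$ put $p_\pm=1$. Consider the fixed classifier $\hat p=p_+/(1+p_+-p_-)$. For either label, the true probability is at most $1+p_+-p_-$ times the predicted one. So each example adds at most $p_+-p_-$ to the regret. On $\cC$,
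\[
(p_+-p_-)(\pi_1+\pi_0)=\frac{\pi_1(\pi_1+\pi_0)(\pi_+-\pi_-)}{(\pi_1+\pi_-)(\pi_1+\pi_+)}\le\pi_+-\pi_- .
\]
Sum over all $2n$ examples. For any thinning and any state law, the positive part of the regret has expectation at most $n\int(\pi_+-\pi_-)\le nh^{\beta+d}=R$.

\emph{Part (c).} Take $H^{2\beta+d}=\eps$ and redefine $\kappa=H^\beta/2$. Let $\Pi$ consist of $\pi^j=2^{-d}(1+\kappa\sigma_j(s)\varphi(a/H))$ for $j\le J=\lfloor e^R\rfloor$. Fix a reward-blind estimator, and write $\varphi_t=\varphi(a_t/H)$.

Under $\pi^j$, consider the three noiseless rewards $1/2$, $1/2+\tau\varphi(a/H)$ and $1/2+\sigma_j(s)/4$. The weights are the same for all three. Their errors $e_1,e_2,e_3$ satisfy
\[
e_2-e_1=\tau\Bigl(\sum_t\omega_t\varphi_t-1\Bigr),\qquad
e_3-e_1=\frac14\sum_t\omega_t\sigma_j(s_t).
\]
Define the event
\[
E_j=\Bigl\{\sum_t\omega_t\varphi_t\ge\tfrac12,\ \Bigl|\sum_t\omega_t\sigma_j(s_t)\Bigr|<\tfrac\kappa4\Bigr\}.
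\]
Outside $E_j$, we have $|e_1|+|e_2|+|e_3|\ge\min(\tau/2,\kappa/16)\ge c\eps^\gamma$. It therefore suffices to show that $J^{-1}\sum_j\Pr_j(E_j)\le31/32$, where $\Pr_j$ is probability under $\pi^j$.

Work under uniform logging and condition on the actions. The vectors $Z_j=(\sigma_j(s_t))_{t\le n}$ are independent and uniform on $\{\pm1\}^n$. The likelihood ratio of $\pi^j$ is $F(Z_j)$, where $F(z)=\prod_t(1+\kappa\varphi_tz_t)$. This is the density of a law $\Lambda$ on $\{\pm1\}^n$ with independent coordinates of means $\kappa\varphi_t$.

Fix a vector $\omega$ with $\sum_t\omega_t\varphi_t\ge1/2$. Under $\Lambda$, the variable $X=\sum_t\omega_tz_t$ has mean at least $\kappa/2$. Each centered coordinate is bounded by $3/2$ and has variance at least $3/4$, so its fourth moment is at most three times its squared variance. The same then holds for $X-\E X$. By Minkowski's inequality and Cauchy--Schwarz,
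\[
\E X^4\le(1+\sqrt3)^2(\E X^2)^2\le8(\E X^2)^2 .
\]
The Paley--Zygmund inequality gives $\Lambda(X^2\ge\E X^2/4)\ge9/128$. Hence the slab $B_\omega=\{z:|\sum_t\omega_tz_t|<\kappa/4\}$ has $\Lambda(B_\omega)\le15/16$.

The actual weights depend on the data, so we take a supremum:
\begin{align*}
\frac1J\sum_j{\Pr}_j(E_j)&=\E\,\frac1J\sum_jF(Z_j)\one_{E_j}\\
&\le\frac{15}{16}+\E\sup_\omega\Bigl|\frac1J\sum_jF(Z_j)\one\{Z_j\in B_\omega\}-\Lambda(B_\omega)\Bigr|.
\end{align*}
A slab is an intersection of two half-spaces. By Sauer's lemma, slabs cut out at most $(2^n+1)^{2n+2}$ subsets of $\{\pm1\}^n$. Apply (F3) given the actions, and then Jensen's inequality. The last expectation is at most $Cn\sqrt{\E F^2/J}$.

Finally, $\E F^2\le(1+\kappa^2H^d)^n\le e^{R/4}$ and $J\ge e^R/2$. For $R\ge4\log n$, the last expectation is thus at most $Cne^{-3R/8}\le Cn^{-1/2}$ with $C$ universal. This is below $1/32$ for large $n$. \qed

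\end{document}
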